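\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Schwinger-Dyson equations of all orders and topological recursion\\ for Muttalib-Borodin ensembles with a hard edge}
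\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Muttalib-Borodin ensemble with an arbitrary real parameter $\theta>0$ and weight $\lambda^ae^{-NV(\lambda)}$, $a>-1$. We assume that the equilibrium measure is one-cut regular with a hard edge at the origin, and that $V$ is the sum of an analytic function of $\lambda$ and an analytic function of $\lambda^\theta$. For test functions of the same kind, we prove that all cumulants of linear statistics have a complete asymptotic expansion in $1/N$, and that a residue recursion on the Riemann sphere computes the coefficients. The soft edge contributes the usual term of the topological recursion. The hard edge, which is a branch point of infinite order when $\theta$ is irrational, contributes a second explicit term. We deduce the complete expansion of the partition function, normalized by that of the Laguerre case, with a closed formula for the constant term. The proof uses Schwinger-Dyson identities with derivatives of every order, building on an idea of Dartois and Forrester for products of Ginibre matrices.
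\end{abstract}

\section{Introduction}

Loop equations play two roles in random matrix theory. For the Hermitian one-matrix model with an analytic one-cut regular potential, they are used to prove that the correlation functions have an asymptotic expansion in $1/N$ \cite{APS,BG}. They also compute the coefficients of this expansion, through the topological recursion of Chekhov, Eynard and Orantin \cite{CE,EO}. Both statements extend to one-matrix models with hard edges \cite{Che,BG}.

Dartois and Forrester \cite{DF} showed that a product of two Ginibre matrices also has closed loop equations, provided that one integrates by parts twice. Their equations are cubic in the resolvent, and three sheets of their spectral curve $x=z^3/(1+z)$ meet at the hard edge. The moments of such products count constellations, for which a topological recursion is known \cite{ACEH,BDS}. Dartois and Rahman \cite{DR} have extended the method to Hermitised and antisymmetrised products.

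One motivation of both \cite{DF} and \cite{DR} is the Muttalib-Borodin ensemble \cite{Mu,Bo}. This is the probability density function (PDF)
\begin{equation}\label{eq:pdf}
\frac1{Z_N(V)}\prod_{l=1}^N\lambda_l^ae^{-NV(\lambda_l)}\prod_{1\le i<j\le N}(\lambda_i-\lambda_j)(\lambda_i^\theta-\lambda_j^\theta),\qquad \lambda_l\ge0,
\end{equation}
where $\theta>0$ and $a>-1$. It was proposed as a model of disordered conductors. It also describes disordered bosons \cite{LSZ} and triangular random matrices \cite{FW}, and for $\theta=2$ it is related to the $O(-2)$ model, whose formal expansion is treated in \cite{BE}.

For general $V$, much is known at leading order. Claeys and Romano \cite{CR} computed the equilibrium measure. Its density typically diverges like $x^{-1/(1+\theta)}$ at the origin, which is then called a hard edge. Universality of the limiting kernel there was proved for integer $1/\theta$ in \cite{KM,Mo}, for integer $\theta$ in \cite{WZ}, and for real $\theta$ in \cite{Wa}. Central limit theorems for biorthogonal ensembles with a recurrence relation are given in \cite{BD}. Charlier \cite{Cha} found the leading terms of the partition function for weights supported away from the origin.

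The closest results at all orders are those of Borot, Guionnet and Kozlowski \cite{BGK} and of Borot, Eynard and Orantin \cite{BEO}. They give the $1/N$ expansion and the topological recursion for a Coulomb gas with an additional interaction that is analytic near the support. For \eqref{eq:pdf} this interaction is $\log\frac{\lambda^\theta-\lambda'^\theta}{\lambda-\lambda'}$. It is singular at the origin unless $\theta=1$, so the hard edge is excluded. There is also an algebraic obstacle. The spectral curve is
\begin{equation}\label{eq:curve}
x(z)=c_0\,\frac{z^{1+1/\theta}}{z-1},
\end{equation}
which for $\theta=1/2$ is the curve of \cite{DF} up to $z\to-z$. For irrational $\theta$, infinitely many sheets meet at $z=0$, and a recursion built from sums over sheets has no meaning there.

In this paper we overcome both obstacles, for every $\theta>0$ and $a>-1$. We assume that $V(x)=V_1(x)+V_2(x^\theta)$ with $V_1,V_2$ analytic, and that the equilibrium measure is one-cut regular with a hard edge (Definition \ref{def:regular}). For example, $V_1$ and $V_2$ may be any polynomials with non-negative coefficients, not both constant. Theorem \ref{thm:main} states that the cumulants of linear statistics $\sum_i\bigl(f_1(\lambda_i)+f_2(\lambda_i^\theta)\bigr)$, with $f_1,f_2$ analytic, have a complete $1/N$ expansion, and it gives a recursion for the coefficients. The recursion has one residue at each edge. The hard edge residue is governed by the function
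\begin{equation}\label{eq:H}
H(v)=\frac1{2\sinh(v/2)}+\frac{e^{\nu v}}{2\sinh(\theta v/2)}=\sum_{g=0,\frac12,1,\ldots}h_g\,v^{2g-1},\qquad \nu=a-\frac{\theta-1}2 .
\end{equation}
Theorem \ref{thm:Z} gives the expansion of the partition function under the same assumptions.

The method is as follows. First order Schwinger-Dyson identities, with a vector field that vanishes to high order at the origin, do not feel the singularity of the interaction. They determine each correction to the resolvent up to a pole at $z=0$. This pole is then fixed by identities with higher derivatives, whose order grows with the order of the correction. These identities involve the resolvents only on contours that avoid the origin. For this reason we need no information about the eigenvalues on the microscopic scale.

Several ingredients are borrowed. The use of higher derivatives comes from \cite{DF}, and their generating function is the Schur case of the first Macdonald operator, in the contour integral form used in \cite{BC}. The map \eqref{eq:curve} is that of \cite{CR}. The concentration estimate follows \cite{MM}, while the iterative improvement of error bounds and the interpolation of potentials follow \cite{BG}. Our hard edge term has the form of the generalized topological recursion of Alexandrov, Bychkov, Dunin-Barkowski, Kazarian and Shadrin \cite{ABDKS}, with an additional inhomogeneous term given by $H$. Inhomogeneous terms at ramification points of finite order appear in \cite{BBKN}.

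\paragraph{Organisation of the paper.}
Section \ref{sec:curve} states the assumptions and describes the spectral curve, with the Laguerre case as an example. Section \ref{sec:loop} derives the loop equations at finite $N$, and section \ref{sec:exp} uses them to prove that the $1/N$ expansion exists. Section \ref{sec:TR} solves them and contains the main results, namely the recursion \eqref{eq:TR} and the expansions \eqref{eq:cumulants} and \eqref{eq:logZ}.

\section{Spectral curve geometry}\label{sec:curve}

Throughout we write $\hbar=1/N$, $\theta_1=1$, $\theta_2=\theta$ and $\varsigma(v)=2\sinh(v/2)$. The symbol $\oint$ includes the factor $1/(2i\pi)$. The letters $C,c$ denote positive constants independent of $N$.

\subsection{Regular potentials}

We say that a function $f$ on $[0,\infty)$ is \emph{split analytic near $[0,b]$} if $f(x)=f_1(x)+f_2(x^\theta)$ on some interval $[0,b+\varepsilon)$, with $f_j$ holomorphic in a neighborhood of $[0,b^{\theta_j}]$. We always normalize $f_2(0)=0$, and take $f_j$ real on the real axis when $f$ is real.

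\begin{definition}\label{def:regular}
A continuous function $V:[0,\infty)\to\mathbb R$ with $V(x)/\log x\to\infty$ as $x\to\infty$ is \emph{regular} if there are $b>0$, a constant $\ell$ and a probability measure $\dd\mu=\rho(x)\dd x$ on $[0,b]$ such that
\begin{itemize}
\item[(R1)] $V_{\rm eff}(x):=V(x)-\int\log\bigl(|x-\lambda|\,|x^\theta-\lambda^\theta|\bigr)\dd\mu(\lambda)-\ell$ vanishes on $[0,b]$ and is positive on $(b,\infty)$;
\item[(R2)] $c\le\rho(x)\,x^{1/(1+\theta)}(b-x)^{-1/2}\le C$ on $(0,b)$;
\item[(R3)] $V$ is split analytic near $[0,b]$.
\end{itemize}
\end{definition}

Conditions (R1) and (R2) say that $\mu$ is the equilibrium measure, and that it is one-cut regular with a hard edge.

\subsection{Basic properties of the curve}

Take $c_0=b\,\theta(1+\theta)^{-1-1/\theta}$ in \eqref{eq:curve} and put $\xi=\log x$. The form
\begin{equation}
\dd\xi=\frac{z-z_*}{\theta z(z-1)}\,\dd z,\qquad z_*=1+\theta,
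\end{equation}
is rational, its residue at $0$ is $h_0=1+1/\theta$, and $x(z_*)=b$. Let $\gamma$ be the Jordan curve
\begin{equation}
z(\beta)=e^{i\theta\beta}\,\frac{\sin(1+\theta)\beta}{\sin\beta}=1+e^{i(1+\theta)\beta}\,\frac{\sin\theta\beta}{\sin\beta},\qquad|\beta|\le\frac{\pi}{1+\theta}.
\end{equation}
It passes through $0$ and $z_*$, and the two expressions show that $x$ is real on it. As $\dd\xi$ vanishes only at $z_*$, the function $x$ decreases from $b$ to $0$ along each half of $\gamma$. Let $D_1\ni1$ be the interior of $\gamma$ and $D_2\ni\infty$ its exterior. Set
\[
X_1(z)=x(z)\ \text{ on }D_1,\qquad X_2(z)=c_0^\theta\,z\,(1-1/z)^{-\theta}\ \text{ on }D_2 .
\]
Near $\gamma\setminus\{0\}$ we have $X_j=x^{\theta_j}$. Each $X_j$ has one simple pole and has boundary values in $[0,b^{\theta_j}]$. By the argument principle it maps $D_j$ conformally onto $\hat{\mathbb C}\setminus[0,b^{\theta_j}]$.

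For small $\varepsilon_0$ consider the sector $\cS=\{e^\xi:\re\xi<\log b+\varepsilon_0,\ |\im\xi|<\varepsilon_0\}$. A point $x\in\cS\setminus(0,b]$ determines two points $z^{(j)}(x)=X_j^{-1}(x^{\theta_j})\in D_j$. These points and $\gamma\setminus\{0\}$ form an open set $\cU$, and $x:\cU\to\cS$ is a double cover branched at $z_*$. Its deck transformation $\sigma$ acts on $\gamma$ by complex conjugation. As $z\to0$ in $\cU$, we have $\sigma(z)/z\to e^{\mp2i\pi\theta/(1+\theta)}\neq1$.

The second function on the curve is defined near $\gamma$ by
\begin{equation}\label{eq:y}
y(z)=(-1)^j\,\theta_jX_j\left(\int\frac{\dd\mu(\lambda)}{X_j-\lambda^{\theta_j}}-V_j'(X_j)\right),\qquad z\in D_j .
\end{equation}

\begin{lemma}\label{lem:y}
Let $V$ be regular. Then $y$ extends holomorphically to a neighborhood of $\gamma$, including the point $0$. We have $y(0)=0$, $y'(0)\ne0$ and $y'(z_*)\ne0$. If $\varepsilon_0$ is small enough,
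\begin{equation}\label{eq:offcrit}
|y(z)-y(\sigma z)|\ge c\,|z|\,|z-z_*|,\qquad z\in\cU.
\end{equation}
\end{lemma}

\begin{proof}
Put $y_j(x)=y(z^{(j)}(x))$. The sum $y_1+y_2$ is holomorphic in $\cS$, because the poles of the two integrands at $x=\lambda$ cancel. Extend $V_{\rm eff}$ to $\cS$ by replacing $V$ with $\re V$. The extension is continuous, invariant under conjugation, harmonic off $(0,b]$ and zero on $(0,b]$. It satisfies $2\partial V_{\rm eff}=(y_1-y_2)\dd\xi$. By Schwarz reflection, $y_1-y_2$ continues across $(0,b)$ to $y_2-y_1$. Hence $y$ is holomorphic across $\gamma\setminus\{0,z_*\}$, and $|\im y|=\pi x\rho(x)$ there.

Up to a bounded term, $\im y$ is a Poisson integral of the bounded function $x\rho(x)$. So $\im y$ is bounded, and the singularities at $0$ and $z_*$ are removable. Letting $X_1\to0$ along the negative axis gives $y(0)=0$. On $\gamma$, the quantities $|z|$ and $|z-z_*|$ are comparable to $x^{\theta/(1+\theta)}$ and $(b-x)^{1/2}$. Thus (R2) gives \eqref{eq:offcrit} on $\gamma$, which forces $y'(0)\ne0$ and $y'(z_*)\neq0$. These two facts give \eqref{eq:offcrit} in $\cU$ near $0$ and $z_*$. Elsewhere it follows by continuity.
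\end{proof}

\subsection{Convex potentials and the Laguerre case}

The next criterion and its proof are essentially those of \cite{CR}. We include them in order to cover all $\theta>0$ and split analytic $V$.

\begin{proposition}\label{prop:convex}
Let $V(x)=V_1(x)+V_2(x^\theta)$ with $V_1,V_2$ real analytic on $[0,\infty)$. Suppose that $U(x)=xV'(x)$ satisfies $U'>0$ on $(0,\infty)$ and tends to infinity. Then $V$ is regular.
\end{proposition}

\begin{proof}
For a given $b$, set $\chi(z)=\theta-\oint_\gamma U(x(\zeta))\frac{\dd\zeta}{\zeta-z}$, with $\gamma$ counterclockwise. Since $U\circ x$ is Lipschitz on $\gamma$, the restrictions $\chi_j=\chi|_{D_j}$ extend continuously to $\gamma$, where $\chi_2-\chi_1=U$. The value
\[
\chi(1)=\theta-\frac{1+\theta}{\pi}\int_0^{\pi/(1+\theta)}U(x(z(\beta)))\,\dd\beta
\]
decreases from $\theta$ to $-\infty$ as $b$ increases. Choose $b$ so that $\chi(1)=-1$. Let $\zeta_t$ be the point of the upper half of $\gamma$ with $x(\zeta_t)=t$. Integration by parts gives
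\[
-\im\chi(z)=\frac1{2\pi}\int_0^bU'(t)\log\left|\frac{z-\bar\zeta_t}{z-\zeta_t}\right|\dd t .
\]
Define $\rho$ by $\pi x\rho(x)=-\im\chi(\zeta_x)$, so that $x\rho(x)\ge c\im\zeta_x$. As a bounded function of $X_j$, $\chi_j$ is determined by its jump and its value at infinity:
\[
\chi_1=-1-\int_0^b\frac{\lambda\rho(\lambda)\dd\lambda}{X_1-\lambda},\qquad\chi_2=\theta+\theta\int_0^b\frac{\lambda^\theta\rho(\lambda)\dd\lambda}{X_2-\lambda^\theta}.
\]
The equality $\chi_1(0)=\chi_2(0)$ now gives $\int\rho=1$. So \eqref{eq:y} reads $y=\chi_j-(-1)^j\theta_jX_jV_j'(X_j)$. This function is continuous across $\gamma$, hence holomorphic, and it is real on the real axis. Therefore $x\rho(x)\le C\im\zeta_x$, which proves (R2).

On $(0,b)$ we have $\dd V_{\rm eff}/\dd\xi=\re\bigl(y(\bar\zeta_x)-y(\zeta_x)\bigr)=0$. For $x>b$ this derivative equals $y_1(x)-y_2(x)$, which tends to $0$ as $x\to b$. It is strictly increasing, because $V$ and $-\log(x^{\theta_j}-\lambda^{\theta_j})$ are strictly convex in $\xi$. This proves (R1).
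\end{proof}

\noindent{\bf The Laguerre case.} Let $V^{(0)}(x)=\kappa x$ with $\kappa=(1+\theta)^{1+1/\theta}/b$, and let
\begin{equation}\label{eq:Lag}
y^{(0)}(z)=\frac{\theta z}{z-1}.
\end{equation}
Then $y^{(0)}(\infty)=\theta$, and $y^{(0)}-\kappa x$ is holomorphic in $D_1$ with value $-1$ at $z=1$. These are the conditions that determine $\chi$ and $b$ in the proof above. So the equilibrium measure $\mu^{(0)}$ has support $[0,b]$, and \eqref{eq:Lag} is the corresponding function $y$. Andr\'eief's identity and the Vandermonde formula give the well-known evaluation
\begin{equation}\label{eq:ZLag}
Z_N(V^{(0)})=(\kappa N)^{-\frac{1+\theta}2N^2-\nu N}\,\theta^{N(N-1)/2}\prod_{j=1}^Nj!\,\Gamma\bigl(\theta(j-1)+a+1\bigr).
\end{equation}

\section{Loop equations for the Muttalib-Borodin ensemble}\label{sec:loop}

From now on $V$ is regular. We fix $b'$ with $b<b'<be^{\varepsilon_0/2}$. It may be taken as close to $b$ as we wish.

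\subsection{A priori estimates}

Let $L=\hbar\sum_i\delta_{\lambda_i}$, and set
\[
\Lambda(x,x')=e^{-NV_1(x)-NV_2(x'^\theta)}\prod_{i<N}(x-\lambda_i)(x'^\theta-\lambda_i^\theta),\qquad Z'=\int_0^{b'}\Lambda(x,x)\,x^a\dd x .
\]
On the diagonal $\Lambda(x,x)$ involves only $V$, so it is defined for all $x\geq0$.

\begin{lemma}\label{lem:apriori}
There is an event $\cG$ such that the following holds for every $A\ge0$ and all large $N$.
\begin{itemize}
\item[(i)] $\bE\bigl(e^{AV(\lambda_N)}\mathbf 1_{\cG^c}\bigr)\le e^{-N^{4/3}/3}$. On $\cG$, we have $\bigl|\int f(\lambda^{\theta_j})\,\dd(L-\mu)\bigr|\le C\hbar^{1/3}\|f\|_{C^2}$ for $j=1,2$ and all $f\in C^2(\mathbb R)$ supported in a fixed bounded interval.
\item[(ii)] $\bE\bigl(e^{AV(\lambda_N)}\mathbf 1_{\lambda_N>b'}\bigr)\le e^{-cN}$.
\item[(iii)] Conditionally on $\max_i\lambda_i\le b'$, the expectation of $\sup|\Lambda(x,x')|/Z'$ is at most $e^{-cN}$. Here the supremum is over a small fixed complex neighborhood of $(b',b')$.
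\end{itemize}
\end{lemma}

\begin{proof}
Let $k(x,x')=-\frac12\sum_j\log|x^{\theta_j}-x'^{\theta_j}|$. Let $k_\epsilon\le k$ be the kernel obtained by replacing $|\cdot|$ with $(|\cdot|^2+\epsilon^2)^{1/2}$. Then
\[
Q:=\iint k_\epsilon\,\dd(L-\mu)^{\otimes2}=\frac12\sum_{j=1}^2\int_0^\infty\Bigl|\int e^{ip\lambda^{\theta_j}}\dd(L-\mu)\Bigr|^2e^{-\epsilon p}\,\frac{\dd p}p\ \geq 0.
\]
By (R2), $\mu$ and its image under $\lambda\mapsto\lambda^\theta$ have densities in $L^q$ for some $q>1$. Hence $\int(k-k_\epsilon)(x,\cdot)\dd\mu\le C\epsilon^{1-1/q}$ uniformly in $x$. Take $\epsilon\le\hbar$ to be a power of $\hbar$ for which this is at most $\hbar$. With $\mathcal I=\iint k\,\dd\mu^{\otimes2}+\int V\dd\mu$, expanding around $\mu$ gives
\[
\sum_{i\ne l}k(\lambda_i,\lambda_l)+N\sum_iV(\lambda_i)\ge N^2\Bigl(\mathcal I+Q+\int V_{\rm eff}\,\dd L\Bigr)-CN\log N .
\]
Jensen's inequality with respect to $\mu^{\otimes N}$ gives $\log Z_N\ge-N^2\mathcal I-CN$. So the PDF is at most
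\[
e^{CN\log N-N^2Q}\prod_i\lambda_i^ae^{-NV_{\rm eff}(\lambda_i)}.
\]
Let $\cG=\{Q+\int V_{\rm eff}\,\dd L\le\hbar^{2/3}\}$. The first bound in (i) follows on using half of the exponent to gain $e^{-N^{4/3}/2}$ and the other half for integrability. For the second, write $f$ as a Fourier integral. Use the Cauchy-Schwarz inequality for $|p|\le1/\epsilon$, and $|\hat f(p)|\le C\|f\|_{C^2}p^{-2}$ for $|p|>1/\epsilon$.

Let $\cG'$ be the projection of $\cG$ on the first $N-1$ coordinates. Uniformly on $\cG'$, we have $\hbar\sum_{i<N}f(\lambda_i)\to\int f\dd\mu$ for each continuous $f$ of at most logarithmic growth. This follows from (i) and from $V_{\rm eff}(x)/\log x\to\infty$. Jensen's inequality with respect to $\mu$ then gives $Z'\ge e^{-N(\ell+o(1))}$ on $\cG'$. Regularizing the logarithms with a fixed small $\epsilon$, we also get on $\cG'$, locally uniformly,
\[
\hbar\log|\Lambda(x,x')|\le-\re\bigl(V_1(x)+V_2(x'^\theta)\bigr)+\int\log\bigl(|x-\lambda||x'^\theta-\lambda^\theta|\bigr)\dd\mu(\lambda)+o(1).
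\]
On the diagonal the right side is $-\ell-V_{\rm eff}(x)+o(1)$, and $\Lambda(x,x)\le e^{-NV(x)/2}$ for large $x$. Given the other points, the density of $\lambda_N$ is at most $x^a\Lambda(x,x)/Z'$. So (ii) follows from (R1) on $\cG'$ and from (i) off $\cG'$.

The same bounds give $\sup|\Lambda|/Z'\le e^{-cN}$ on $\cG'$. If all points lie in $[0,b']$, this ratio is always at most $e^{CN}$, again by Jensen's inequality. Together with (i) this proves (iii).
\end{proof}

We now condition on the event $\max_i\lambda_i\le b'$, and $\bE$ refers to the conditioned law. The conditioning is removed in the proofs of Theorems \ref{thm:main} and \ref{thm:Z}.

\subsection{Resolvents and their generating function}

\noindent{\bf Domains and contours.} For $0<\delta<\varepsilon_0/2$, let
\[
\cS_\delta=\{e^\xi:\re\xi<\log b'+\delta,\ |\im\xi|<\delta\},
\]
and let $\cU_\delta\subset\cU$ be its preimage. Put $\cD_\delta=\hat{\mathbb C}\setminus(\cU_\delta\cup\{0\})$ and $\cD=\bigcup_\delta\cD_\delta$. Thus $X_j$ maps $\cD\cap D_j$ onto the complement of $[0,b'^{\theta_j}]$.

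A sequence of forms on $\cD^n$ is said to be $\cO(\epsilon_N)$ if, for every $\delta$, there are $C$ and $M$ such that its norm in the spherical metric is at most
\[
C\,\epsilon_N\,\mathsf m^{-M}\quad\text{on }\cD_\delta^n,\qquad\text{where }\mathsf m=\min(1,|z_1|,\ldots,|z_n|).
\]
A form which is $\cO(1)$ is called \emph{tempered}. By Cauchy's estimates, such bounds on holomorphic forms pass to their derivatives.

Given $z_1,\ldots,z_n\in\cD_\delta$, we use two contours. The first is the oriented boundary $\Gamma$ of $\cD_{\delta/2}$. It consists of two loops through $0$, each mapped by $x$ to the clockwise boundary of $\cS_{\delta/2}$. The second is $\cC=\cC_1+\cC_2$. It is obtained by cutting off the tips of these loops with arcs $|z|=c\,\mathsf m$ inside $\cD_{\delta/2}$, where $c$ is small. So $X_j(\cC_j)$ runs clockwise around $[0,b'^{\theta_j}]$ without touching it. Both contours stay at distance at least $c\,\mathsf m$ from the $z_i$.

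If a form $\alpha$ is meromorphic between $\cC_1$ and $\cC_2$, with poles only at $0$ and $z_*$, then
\begin{equation}\label{eq:residues}
\oint_\cC\alpha=-\Res_0\alpha-\Res_{z_*}\alpha,\qquad\oint_\Gamma\varphi\,\alpha=-\Res_{z_*}\varphi\,\alpha .
\end{equation}
Here $\varphi$ is any holomorphic function of $x\in\cS_\delta$ which vanishes fast enough at the origin.\\

\noindent{\bf Resolvents.} Put $t_i=\log\lambda_i$, $\varpi_1(t)=e^{-NV_1(e^t)}$ and $\varpi_2(t)=e^{\nu t-NV_2(e^{\theta t})}$. Since $a+1=\nu+(1+\theta)/2$, the density of $\mathbf t=(t_1,\ldots,t_N)$ is proportional to $A_1(\mathbf t)A_2(\mathbf t)$, where
\[
A_j(\mathbf t)=\prod_{i<l}\bigl(e^{\theta_jt_i}-e^{\theta_jt_l}\bigr)\prod_i\varpi_j(t_i)\,e^{\theta_jt_i/2}.
\]
We combine the resolvents of the $\lambda_i$ and of the $\lambda_i^\theta$ into one random form,
\begin{equation}
J(z)=(-1)^j\,\dd\log\Psi_j(\xi)\quad\text{for }z\in D_j,\qquad\Psi_j(\xi)=\varpi_j(\xi)\prod_{i=1}^N\bigl(e^{\theta_j\xi}-\lambda_i^{\theta_j}\bigr),
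\end{equation}
where $e^{\theta_j\xi}=X_j(z)$. Let $\omega_n(z_1,\ldots,z_n)$ be the joint cumulant of $J(z_1),\ldots,J(z_n)$. When $n=2$ and both points lie in the same $D_j$, we add to it
\begin{equation}\label{eq:shift}
\frac{\dd X_j(z_1)\dd X_j(z_2)}{(X_j(z_1)-X_j(z_2))^2}.
\end{equation}
For finite sets $K,I$ of points we define formal series in $v$,
\begin{align}
\cT(z,v;K)&=\sum_{l\ge1}\frac1{l!}\int_{\xi-v/2}^{\xi+v/2}\!\!\cdots\int_{\xi-v/2}^{\xi+v/2}\left(\omega_{l+|K|}(\zeta_1,\ldots,\zeta_l,K)-\delta_{l,2}\delta_{K,\emptyset}\frac{\dd\xi(\zeta_1)\dd\xi(\zeta_2)}{(\xi(\zeta_1)-\xi(\zeta_2))^2}\right),\label{eq:T}\\
\cW(z,v;I)&=\frac{\dd\xi}{v}\,e^{\cT(z,v;\emptyset)}\sum_{\pi\vdash I}\prod_{K\in\pi}\cT(z,v;K).\label{eq:W}
\end{align}
The integrals are over $\zeta_1,\ldots,\zeta_l$, in the local coordinate $\xi$ near $z$. The last sum is over set partitions of $I$, and equals $1$ when $I=\emptyset$. Up to normalization, $\cW$ is the generating function used in \cite{ABDKS}.

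\subsection{Schwinger-Dyson equations of all orders}

We write $\approx$ for an equality up to $\cO(e^{-cN})$.

\begin{proposition}\label{prop:SD}
Let $I\subset\cD_\delta$. Let $\varphi$ be holomorphic in $\cS_\delta$, bounded by $1$ on $\Gamma$, and bounded by a positive power of $|x|$ near the origin. Then, for each coefficient in $v$ and uniformly in $\varphi$,
\begin{equation}\label{eq:SD}
\oint_\Gamma\varphi\,\cW(z,v;I)\approx0,\qquad\qquad\oint_\cC\cW(z,v;I)\approx-\delta_{I,\emptyset}\,H(v).
\end{equation}
\end{proposition}

\begin{proof}
First let $I=\emptyset$. Define the random form
\[
\cV=\frac{\dd\xi}{\varsigma(v)}\frac{\Psi_1(\xi-v/2)}{\Psi_1(\xi+v/2)}\ \text{ on }D_1,\qquad\cV=\frac{\theta\,\dd\xi}{\varsigma(\theta v)}\frac{\Psi_2(\xi+v/2)}{\Psi_2(\xi-v/2)}\ \text{ on }D_2 .
\]
In both cases the ratio is $\exp\int_{\xi-v/2}^{\xi+v/2}J$. The term \eqref{eq:shift} and the subtracted term in \eqref{eq:T} together contribute $\log\bigl(\theta_jv/\varsigma(\theta_jv)\bigr)$ to $\cT$. So the cumulant expansion gives $\bE\,\cV=\cW(z,v;\emptyset)$.

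Fix distinct $t_i$ and a small $v$, and let $\mathbf e_i$ be the $i$-th coordinate vector. As a function of $\xi$, the first expression for $\cV$ has poles at $t_i-v/2$, and the second has poles at $t_i+v/2$. The residues are
\[
-\frac{A_1(\mathbf t-v\mathbf e_i)}{A_1(\mathbf t)}\qquad\text{and}\qquad\frac{A_2(\mathbf t+v\mathbf e_i)}{A_2(\mathbf t)} .
\]
It follows that
\begin{equation}\label{eq:total}
-A_1(\mathbf t)A_2(\mathbf t)\oint_\Gamma\varphi\,\cV=\sum_{i=1}^N\varsigma(v\,\partial_{t_i})\Bigl(\varphi(e^{t_i})\,A_1\bigl(\mathbf t-\tfrac v2\mathbf e_i\bigr)\,A_2\bigl(\mathbf t+\tfrac v2\mathbf e_i\bigr)\Bigr).
\end{equation}
Each coefficient in $v$ of the right side is a sum of total derivatives. We integrate it over $(-\infty,\log b']^N$ and divide by the partition function. The boundary terms at $-\infty$ vanish, being $O(e^{(a+1)t_i})$. The boundary terms at $\log b'$ are $N$ times bounded combinations of the expectations of derivatives of $\Lambda/Z'$ at $(b',b')$. They are exponentially small by Lemma \ref{lem:apriori}(iii) and Cauchy's estimates. This proves the first equation.

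For the second, take $\varphi=1$ and compute $\oint_{\cC_j}\cV$ in the $X_j$-plane. There is now one more pole, at $X_j=0$. Its residue is $1/\varsigma(v)$ for $j=1$ and $e^{\nu v}/\varsigma(\theta v)$ for $j=2$. These add up to $H(v)$, and the other residues give the right side of \eqref{eq:total} again.

For general $I$, and for each $z_i\in I\cap D_j$, multiply $\varpi_j(t)$ by
\[
\exp\left(\tau_i(-1)^j\frac{\dd X_j(z_i)}{X_j(z_i)-e^{\theta_jt}}\right),
\]
where $\tau_i$ is a small parameter. (We may assume $X_j(z_i)$ bounded, by the maximum principle.) The new factor is holomorphic in the region where we took residues, so the computation above still applies. The law is tilted by $e^{\tau_iJ(z_i)}$, and $J(z)$ is shifted on $D_j$ by $\tau_i$ times the form \eqref{eq:shift} at $(z,z_i)$. Thus differentiation in $\tau_i$ appends the argument $z_i$ to each $\omega_l$. Applying $\prod_i\partial_{\tau_i}$ at $\tau=0$ turns $\cW(z,v;\emptyset)$ into $\cW(z,v;I)$, and it annihilates $H$. It multiplies the bounds on the boundary terms by $\cO(N^{|I|})$.
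\end{proof}

The coefficient of $v^1$ in the first equation of \eqref{eq:SD} is the ordinary quadratic loop equation. The coefficient of $v^r$ comes from $r$ derivatives and has degree $r+1$ in the resolvents.

\section{Existence of the \texorpdfstring{$1/N$}{1/N} expansion}\label{sec:exp}

\subsection{Inversion of the linearized equations}

Fix a finite $z_1\in\cD_\delta$ and an integer $M\ge2$. By Lemma \ref{lem:y}, $y$ is a local coordinate at $0$. So there is a unique polynomial $P$ of degree less than $M$ such that
\[
G(z):=\frac1{z-z_1}-P(y(z))=O(z^M).
\]
The coefficients of $P$ are polynomials in $1/z_1$. On $\cU_\delta$ we decompose
\begin{equation}\label{eq:decomp}
G=\psi+\varphi\,y,\qquad\varphi=\frac{G-G\circ\sigma}{y-y\circ\sigma}.
\end{equation}
Both $\varphi$ and $\psi$ are $\sigma$-invariant, and they are holomorphic by \eqref{eq:offcrit}. Hence they are holomorphic functions of $x\in\cS_\delta$. The Schwarz lemma on the disc $|z|\le c\,\mathsf m$, together with \eqref{eq:offcrit}, gives
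\begin{equation}\label{eq:flat}
|\varphi|+|\psi|\le C\,|z|^{M-1}\,\mathsf m^{-2M}\qquad\text{on }\Gamma .
\end{equation}

\begin{lemma}\label{lem:inv}
Let $\eta$ be a tempered holomorphic $1$-form on $\cD$. If $M$ is large enough in terms of the growth exponent of $\eta$ on $\cD_{\delta/2}$, then
\begin{equation}\label{eq:inv}
\frac{\eta(z_1)}{\dd z_1}=\oint_\cC P(y)\,\eta+\oint_\Gamma\psi\,\eta+\oint_\Gamma\varphi\,y\,\eta .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's formula in the two components of $\cD$ gives $\eta(z_1)/\dd z_1=\oint_\cC\eta(z)/(z-z_1)$. Substitute $1/(z-z_1)=P(y)+G$. For large $M$, the form $G\eta$ is holomorphic and bounded in the two tips between $\cC$ and $\Gamma$. We can therefore move its contour to $\Gamma$ and use \eqref{eq:decomp}.
\end{proof}

\subsection{Improving the error bounds}

Set
\[
\alpha(z)=\frac\nu\theta\frac{\dd z}z,\qquad B(z_1,z_2)=\frac{\dd z_1\dd z_2}{(z_1-z_2)^2},
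\]
and define
\begin{equation}
w_n=\hbar^n\omega_n-\delta_{n,1}\,y\,\dd\xi,\qquad\eta_n=w_n-\delta_{n,1}\,\hbar\,\alpha-\delta_{n,2}\,\hbar^2B .
\end{equation}
On $D_j$ we have
\[
\hbar J-y\,\dd\xi=(-1)^j\int\frac{\dd X_j}{X_j-\lambda^{\theta_j}}\,\dd(L-\mu)(\lambda)+\delta_{j,2}\,\hbar\nu\,\dd\xi .
\]
The integral is holomorphic on $\cD$, because $L-\mu$ has mass zero. It is always $\cO(1)$, and it is $\cO(\hbar^{1/3})$ on $\cG$. The pole of $\nu\dd\xi$ at $z=\infty$ is cancelled by $\alpha$, and the pole of \eqref{eq:shift} is cancelled by $B$. Hence $\eta_n$ is holomorphic on $\cD^n$, and Lemma \ref{lem:apriori}(i) gives
\begin{equation}\label{eq:start}
\eta_n=\cO(\hbar^{n/3}).
\end{equation}

Put $v=\hbar u$ and $I=\{z_2,\ldots,z_n\}$. Expanding \eqref{eq:W} in $u$ gives
\begin{equation}\label{eq:R}
\hbar^n\cW(z,\hbar u;I)=e^{uy}\Bigl(\delta_{n,1}\frac{\dd\xi}u+w_n(z,I)+\sum_{r\ge1}u^rR_{n,r}(z,I)\Bigr).
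\end{equation}
Each $R_{n,r}$ is a finite sum of monomials $\hbar^{2e}\,w_{n_1}\cdots w_{n_q}$. Their coefficients are powers of $\dd\xi$ times polynomials in the $\xi$-derivatives of $y$. In each factor, at least one argument is set equal to $z$, possibly after differentiation in $\xi$, and $w_2(z,z)$ is regularized as in \eqref{eq:T}. The remaining arguments partition $I$. If $p$ arguments in all are set equal to $z$, then
\begin{equation}\label{eq:count}
n_1+\cdots+n_q=n-1+p,\qquad p\ge q,\qquad\text{and either }p\ge2\text{ or }e\ge1 .
\end{equation}

We insert \eqref{eq:R} in \eqref{eq:SD}, and evaluate the integrals of $e^{uy}\dd\xi/u$, $e^{uy}\alpha$ and $e^{uy}B$ by \eqref{eq:residues}. The coefficients of $u^0$ and $u^1$ in the first equation give
\[
\oint_\Gamma\psi\,\eta_n\approx0,\qquad\oint_\Gamma\varphi\,(y\,\eta_n+R_{n,1})\approx0 .
\]
To the second equation we apply $P(\partial_u)$ at $u=0$. Lemma \ref{lem:inv} then yields
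\begin{equation}\label{eq:fixed}
\frac{\eta_n(z_1,I)}{\dd z_1}\approx-\oint_\Gamma\varphi\,R_{n,1}-\sum_{r=1}^{M-1}\oint_\cC P^{(r)}(y)\,R_{n,r}-\delta_{n,1}\sum_{r=1}^{M-1}P^{(r)}(0)\,h_{\frac{r+1}2}\,\hbar^{r+1}.
\end{equation}

\begin{proposition}\label{prop:exp}
There are tempered holomorphic forms $\eta_{n,m}$, independent of $N$, such that for all $n\ge1$ and $k\ge0$,
\begin{equation}\label{eq:Sk}
\eta_n=\sum_{m<(n+k)/3}\hbar^m\eta_{n,m}+\cO\bigl(\hbar^{(n+k)/3}\bigr).
\end{equation}
They vanish for $m<\max(1,2n-2)$. If $\nu=0$, they also vanish for odd $m$.
\end{proposition}

\begin{proof}
We argue by induction on $k$, for all $n$ at once. The case $k=0$ is \eqref{eq:start}. Assume the statement for $k$, and fix $n$ and $\delta$. By the maximum principle we may keep the $z_i$ in a bounded set.

The order of the choices matters. The form $R_{n,1}$ involves only $w_1,\ldots,w_{n+1}$, so only finitely many growth exponents from \eqref{eq:Sk} occur in it. By \eqref{eq:flat}, we can choose $M$ so large that $\varphi$ compensates this growth on $\Gamma$, and that Lemma \ref{lem:inv} applies. The forms $R_{n,r}$ with $r<M$ involve further $w_{n'}$, whose exponents may be larger. They are integrated only over $\cC$, where $|z|\ge c\,\mathsf m$. So each integral in \eqref{eq:fixed} costs at most a power of $\mathsf m^{-1}$, which the symbol $\cO$ allows.

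Now insert \eqref{eq:Sk} in each monomial. On the contours, $w_{n_i}$ and its polynomial part are both $\cO(\hbar^{n_i/3})$. Replacing every factor by its polynomial part therefore produces an error
\[
\cO\bigl(\hbar^{2e+(n-1+p+k)/3}\bigr),
\]
which is $\cO(\hbar^{(n+k+1)/3})$ by \eqref{eq:count}. What remains is a polynomial in $\hbar$ with tempered coefficients. Those of degree less than $(n+k+1)/3$ are locally uniform limits of holomorphic forms built from $\eta_n$. So they are holomorphic and independent of the choices made. This proves \eqref{eq:Sk} for $k+1$.

The polynomial part of a monomial is divisible by $\hbar$ to the power $\sum_i(2n_i-2)=2(n-1+p-q)\ge2n-2$. Also $\eta_{1,0}=0$ by \eqref{eq:start}. If $\nu=0$, then $\alpha=0$ and $H$ is odd, so \eqref{eq:fixed} produces only even powers of $\hbar$.
\end{proof}

We have thus shown that, to all orders and with tempered remainders,
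\begin{equation}\label{eq:expansion}
\omega_n\sim\sum_{g=0,\frac12,1,\ldots}\hbar^{2g-2+n}\,\omega_{g,n},\qquad\omega_{0,1}=y\,\dd\xi .
\end{equation}

\section{Topological recursion}\label{sec:TR}

At this point each $\omega_{g,n}$ is given separately on the two sides of $\gamma$. We now show that the pieces fit together, and we compute them. Substituting \eqref{eq:expansion} in \eqref{eq:W} defines forms $\cW_{g,n}$ by
\begin{equation}\label{eq:Wgn}
\cW(z,\hbar u;I)\sim e^{uy(z)}\sum_g\hbar^{2g-2+n}\,\cW_{g,n}(z,u;I),\qquad n=|I|+1 .
\end{equation}
For $(g,n)\ne(0,1)$, $\cW_{g,n}$ is a polynomial in $u$ with constant term $\omega_{g,n}(z,I)$. Its other coefficients $[u^r]\cW_{g,n}$ involve only the $\omega_{g',n'}$ with $2g'+n'<2g+n$. Both facts hold because each integration in \eqref{eq:T} brings a factor $\hbar u$. For $(g,n)\ne(0,1)$, Proposition \ref{prop:SD} becomes
\begin{equation}\label{eq:SDgn}
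\oint_\Gamma\varphi\,e^{uy}\,\cW_{g,n}=0,\qquad\oint_\cC e^{uy}\,\cW_{g,n}=-\delta_{n,1}\,h_g\,u^{2g-1}.
\end{equation}
These hold for each coefficient in $u$, and for all $\varphi$ vanishing fast enough at the origin.

\subsection{Computation of \texorpdfstring{$\omega_{0,2}$ and $\omega_{\frac12,1}$}{the first two forms}}

We have $\cW_{0,2}=\omega_{0,2}$ and $\cW_{\frac12,1}=\omega_{\frac12,1}$, while $h_{\frac12}=\nu/\theta$. By \eqref{eq:residues}, the forms $B$ and $\alpha$ satisfy the corresponding equations \eqref{eq:SDgn}. The differences $\omega_{0,2}-B$ and $\omega_{\frac12,1}-\alpha$ are holomorphic and tempered on $\cD$, and for them all three terms of \eqref{eq:inv} vanish. Therefore
\begin{equation}\label{eq:initial}
\omega_{0,1}=y\,\dd\xi,\qquad\omega_{\frac12,1}=\frac\nu\theta\,\frac{\dd z}z,\qquad\omega_{0,2}=\frac{\dd z_1\dd z_2}{(z_1-z_2)^2}.
\end{equation}

\subsection{The general recursion}

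Call $f$ \emph{admissible} if it is continuous on $[0,\infty)$, split analytic near $[0,b]$, and bounded by $Ce^{CV}$. This includes every sum of a polynomial in $x$ and a polynomial in $x^\theta$. We pair $f$ with a form by
\begin{equation}\label{eq:pairing}
\langle f,\omega\rangle=\oint_{\cC_1}f_1(X_1)\,\omega-\oint_{\cC_2}f_2(X_2)\,\omega ,
\end{equation}
where $X_j(\cC_j)$ is a small clockwise loop around $[0,b^{\theta_j}]$. With several variables we use nested loops.

\begin{theorem}\label{thm:main}
Let $\theta>0$, $a>-1$, and let $V$ be regular. For admissible $f^{(1)},\ldots,f^{(n)}$ and any $g_0\in\frac12\mathbb Z_{\geq0}$, the joint cumulant of the linear statistics $\sum_if^{(l)}(\lambda_i)$ in the ensemble \eqref{eq:pdf} equals
\begin{equation}\label{eq:cumulants}
\sum_{g=0,\frac12,\ldots,g_0}N^{2-2g-n}\,\bigl\langle f^{(1)}\otimes\cdots\otimes f^{(n)},\omega_{g,n}\bigr\rangle+O\bigl(N^{1-2g_0-n}\bigr).
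\end{equation}
The first three forms are given by \eqref{eq:initial}. For $2g-2+n>0$, $\omega_{g,n}$ is a symmetric rational form with poles only at $z_i=0$ and $z_i=z_*$. With $I=\{z_2,\ldots,z_n\}$, it is given by
\begin{align}\label{eq:TR}
\omega_{g,n}(z_1,I)={}&\Res_{z=z_*}\frac{\dd z_1}{z_1-z}\;\frac{\omega_{g-1,n+1}(z,\sigma z,I)+\sum'\omega_{g_1,1+|I_1|}(z,I_1)\,\omega_{g_2,1+|I_2|}(\sigma z,I_2)}{\bigl(y(z)-y(\sigma z)\bigr)\,\dd\xi(z)}\nonumber\\
&+\Res_{z=0}\frac{\dd z_1}{z_1-z}\left(\delta_{n,1}\,(2g-1)!\,h_g\,\frac{\dd y}{y^{2g}}-\sum_{r\ge1}\Bigl(-\dd\,\frac1{\dd y}\Bigr)^r[u^r]\,\cW_{g,n}(z,u;I)\right).
\end{align}
The sum $\sum'$ is over $g_1+g_2=g$ in $\frac12\mathbb Z_{\ge0}$ and over $I_1\sqcup I_2=I$, omitting the terms that contain $\omega_{0,1}$. Forms of negative genus are zero, and $\dd\frac1{\dd y}$ is the operator $\omega\mapsto\dd(\omega/\dd y)$. If $a=(\theta-1)/2$, only integer values of $g$ contribute.
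\end{theorem}

\begin{proof}
We prove the statements about $\omega_{g,n}$ by induction on $2g+n$. Fix $I\subset\cD$ and write $\omega=\omega_{g,n}(\cdot,I)$. By induction, $\cW_{g,n}-\omega$ is meromorphic between $\cC_1$ and $\cC_2$, with poles only at $0$ and $z_*$.

\emph{Rationality.} Let $q=[u^1]\cW_{g,n}$. The form $-(q+\sigma^*q)/(y-y\circ\sigma)$ is $\sigma$-anti-invariant, so it has no residue at $z_*$. Let $\tilde\omega$ be its principal part there. This is a rational form, holomorphic away from $z_*$. By \eqref{eq:residues},
\[
\oint_\Gamma\psi\,\tilde\omega=0,\qquad\oint_\Gamma\varphi\,(y\,\tilde\omega+q)=0
\]
for all $\varphi,\psi$ vanishing fast enough at the origin. The coefficients of $u^0$ and $u^1$ in \eqref{eq:SDgn} say the same of $\omega$. Lemma \ref{lem:inv} therefore gives
\[
(\omega-\tilde\omega)(z_1)=\dd z_1\oint_\cC P(y)\,(\omega-\tilde\omega).
\]
The right side is $\dd z_1$ times one polynomial in $1/z_1$, the same on both sides of $\gamma$. So $\omega$ is rational with poles only at $0$ and $z_*$, and it is the sum of its two principal parts.

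\emph{The soft edge.} Take $\varphi=x^k$ in \eqref{eq:SDgn}, for all large integers $k$. By \eqref{eq:residues} we find that
\begin{equation}\label{eq:trace}
(1+\sigma^*)\bigl(e^{uy}\cW_{g,n}\bigr)\quad\text{is holomorphic at }z_* .
\end{equation}
A $\sigma$-invariant holomorphic form is $\dd\xi$ times a holomorphic function. So the coefficient of $u^0$ says that $(\omega+\sigma^*\omega)/\dd\xi$ is holomorphic at $z_*$. The same holds for the earlier forms in each variable, after subtracting $\dd\xi\,\dd\xi'/(\xi-\xi')^2$ in the case of $B(z,z')$ with both points near $z_*$. Put
\[
\mathcal Q(z,z')=\omega_{g-1,n+1}(z,z',I)+\sum\omega_{g_1,1+|I_1|}(z,I_1)\,\omega_{g_2,1+|I_2|}(z',I_2),
\]
now including the terms with $\omega_{0,1}$, and regularize $B(z,z)$ as in \eqref{eq:T}. By what precedes, $\mathcal Q(z,z)+\mathcal Q(\sigma z,\sigma z)+2\mathcal Q(z,\sigma z)$ is $\dd\xi^2$ times a holomorphic function. The coefficient of $u^1$ in $e^{uy}\cW_{g,n}$ is $\mathcal Q(z,z)/(2\dd\xi)$, so \eqref{eq:trace} says the same of $\mathcal Q(z,z)+\mathcal Q(\sigma z,\sigma z)$. Hence $\mathcal Q(z,\sigma z)/\dd\xi^2$ is holomorphic.

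The two terms of $\mathcal Q(z,\sigma z)$ that contain $\omega_{0,1}$ add up to
\[
-\bigl(y-y\circ\sigma\bigr)\,\dd\xi\,\omega+y\,\dd\xi\,(\omega+\sigma^*\omega).
\]
Since $\dd\xi/(y-y\circ\sigma)$ is holomorphic at $z_*$, the principal part of $\omega$ there is the first line of \eqref{eq:TR}.

\emph{The hard edge.} By \eqref{eq:trace}, $e^{uy}\cW_{g,n}$ has no residue at $z_*$. The second equation of \eqref{eq:SDgn} thus localizes at the origin:
\begin{equation}\label{eq:hard}
\Res_{z=0}\,e^{uy}\,\cW_{g,n}(z,u;I)=\delta_{n,1}\,h_g\,u^{2g-1}.
\end{equation}
Inside this residue, integration by parts replaces each factor $u$ in $\cW_{g,n}$ by $-\dd\frac1{\dd y}$. Moreover $\Res_0e^{uy}y^{-k-1}\dd y=u^k/k!$, so a form independent of $u$ has its principal part determined by its residue against $e^{uy}$. It follows that
\[
\omega+\sum_{r\ge1}\Bigl(-\dd\frac1{\dd y}\Bigr)^r[u^r]\cW_{g,n}-\delta_{n,1}(2g-1)!\,h_g\frac{\dd y}{y^{2g}}
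\]
is holomorphic at $0$. This gives the second line of \eqref{eq:TR}.

The right side of \eqref{eq:TR} is rational in all the $z_i$, with poles only at $0$ and $z_*$. It is symmetric because cumulants are. This completes the induction.

\emph{Linear statistics.} Choose $b'$ so close to $b$ that all the test functions are split analytic near $[0,b']$. Cauchy's formula gives $\sum_if(\lambda_i)=\langle f,J\rangle$, where the term $\nu\dd\xi$ drops out because $f_2(0)=0$. The term \eqref{eq:shift} pairs to zero. So \eqref{eq:expansion} gives \eqref{eq:cumulants} for the conditioned law. By Lemma \ref{lem:apriori}(ii), removing the conditioning changes each joint moment by $O(e^{-cN})$. The last claim of the theorem is the parity statement of Proposition \ref{prop:exp}.
\end{proof}

\subsection{Computation of the first corrections}

\noindent{\bf The mean.} Deforming the contours of \eqref{eq:pairing} onto $\gamma$ gives the term of order $N^0$ in the mean of a linear statistic,
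\begin{equation}\label{eq:mean}
\langle f,\omega_{\frac12,1}\rangle=\frac\nu\pi\int_0^{\pi/(1+\theta)}\bigl(f(x(z(\beta)))-f(0)\bigr)\,\dd\beta .
\end{equation}

\noindent{\bf Expression of $\omega_{0,3}$ and $\omega_{\frac12,2}$.} The hard edge does not contribute to these forms, since $1/\dd\xi$ vanishes at $z=0$. Using $\xi''(z_*)=1/(\theta^2(1+\theta))$ we obtain
\begin{equation}
\omega_{0,3}=-\frac{\theta^2(1+\theta)}{y'(z_*)}\prod_{i=1}^3\frac{\dd z_i}{(z_i-z_*)^2},\qquad\omega_{\frac12,2}=-\frac{\theta\nu}{y'(z_*)}\prod_{i=1}^2\frac{\dd z_i}{(z_i-z_*)^2}.
\end{equation}
In the Laguerre case with $\kappa=1$, the variable $N\sum_i\lambda_i$ has a gamma distribution with shape $\frac{1+\theta}2N^2+\nu N$. So $\sum_i\lambda_i$ has variance $\frac{1+\theta}2+\frac\nu N$ and third cumulant $\frac{1+\theta}N+O(N^{-2})$, in agreement with these formulas.\\

\noindent{\bf The hard edge pole of $\omega_{1,1}$.} From \eqref{eq:Wgn},
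\[
\cW_{1,1}=\omega_{1,1}+\frac u2\left(\frac{\{z;\xi\}}6+\frac{\alpha^2}{\dd\xi^2}\right)\dd\xi+\frac{u^2}{24}\,\dd\Bigl(\frac{\dd y}{\dd\xi}\Bigr),
\]
where $\{z;\xi\}$ is the Schwarzian derivative. At $z=0$ the last term is holomorphic, and the bracket equals $(\nu^2/\theta^2-1/12)/h_0^2$. Since $h_1=\frac{\nu^2}{2\theta}-\frac{1+\theta}{24}$, the principal part of $\omega_{1,1}$ at $0$ is
\begin{equation}\label{eq:w11}
\left(h_1-\frac{\nu^2/\theta^2-1/12}{2h_0}\right)\frac{\dd z}{y'(0)\,z^2}=\frac{12\nu^2-\theta^2-\theta-1}{24(1+\theta)}\,\frac{\dd z}{y'(0)\,z^2}.
\end{equation}

\begin{remark}
If $\theta=1/m$ with $m$ an integer, then $H(v)=\sum_{j=0}^me^{\nu_jv}/\varsigma(v)$, with $\nu_0=0$ and $\nu_j=a+(j-1)/m$. These are the Meijer G parameters that relate this hard edge to that of a product of $m$ Ginibre matrices \cite{KS}. Two square Ginibre matrices have $\nu_0=\nu_1=\nu_2=0$, which corresponds to $h_0=3$, $h_{1/2}=0$ and $h_1=-1/8$. With these values, and with $y=-xW_{0,1}=z$ in the coordinate of \cite{DF}, the left side of \eqref{eq:w11} is $-\dd z/(9z^2)$. This is the pole at $0$ of the function $w_{1,1}$ computed there, up to our sign convention for $J$.
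\end{remark}

\subsection{The partition function}

Let $V^{(0)}(x)=\kappa x$ be the Laguerre potential with the same endpoint $b$ as $V$. Its partition function is \eqref{eq:ZLag}. For $0\le s\le1$, let $\omega^{(s)}_{g,n}$ be the forms of Theorem \ref{thm:main} built from $y^{(s)}=(1-s)y^{(0)}+sy$.

\begin{theorem}\label{thm:Z}
Let $\theta>0$, $a>-1$, and let $V$ be regular. For any $g_0\in\frac12\mathbb Z_{\ge0}$,
\begin{equation}\label{eq:logZ}
\log\frac{Z_N(V)}{Z_N(V^{(0)})}=\sum_{g=0,\frac12,\ldots,g_0}N^{2-2g}F_g+O(N^{1-2g_0}).
\end{equation}
With $f=V-V^{(0)}$ and $\Phi(z)=\int_0^z(y-y^{(0)})\,\dd\xi$, the coefficients are
\[
F_0=-\frac12\int f\,\dd(\mu+\mu^{(0)}),\qquad F_{\frac12}=-\langle f,\omega_{\frac12,1}\rangle,\qquad F_g=\int_0^1\Bigl(\Res_0+\Res_{z_*}\Bigr)\Phi\,\omega^{(s)}_{g,1}\,\dd s\quad(g\ge1).
\]
In particular,
\begin{equation}\label{eq:F1}
F_1=-\frac1{24}\log\bigl(\theta\,|y'(z_*)|\bigr)+\frac{12\nu^2-\theta^2-\theta-1}{24\,\theta}\,\log\frac{|y'(0)|}\theta .
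\end{equation}
\end{theorem}

\begin{proof}
For fixed $b$, conditions (R1)--(R3) are preserved by convex combinations. So $V^{(s)}=V^{(0)}+sf$ is regular, with equilibrium measure $(1-s)\mu^{(0)}+s\mu$ and with function $y^{(s)}$. These data and $V_{\rm eff}$ are affine in $s$. The constants in Lemmas \ref{lem:y} and \ref{lem:apriori}, and hence all later bounds, can therefore be taken independent of $s\in[0,1]$.

By Lemma \ref{lem:apriori}(ii), restricting both partition functions to $[0,b']^N$ changes their logarithms by $O(e^{-cN})$. For the restricted integrals, $\partial_s\log Z_N(V^{(s)})=-N\,\bE^{(s)}\sum_if(\lambda_i)$. Integrating \eqref{eq:cumulants} gives \eqref{eq:logZ} with
\[
F_g=-\int_0^1\langle f,\omega_{g,1}^{(s)}\rangle\,\dd s .
\]
This yields $F_0$ and $F_{\frac12}$. By \eqref{eq:y}, $\Phi+(-1)^jf_j(X_j)$ extends holomorphically to $D_j$, since $\mu-\mu^{(0)}$ has mass zero. In particular $\Phi$ is single-valued near $\gamma$. For $g\ge1$ the form $\omega^{(s)}_{g,1}$ is holomorphic in $D_1$ and $D_2$, so $\langle f,\omega^{(s)}_{g,1}\rangle=\oint_\cC\Phi\,\omega^{(s)}_{g,1}$. The formula for $F_g$ follows from \eqref{eq:residues}.

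It remains to take $g=1$. At the origin, $\Phi'(0)=h_0\,\partial_sy^{(s)\prime}(0)$. By \eqref{eq:w11} the residue there is
\[
\frac{12\nu^2-\theta^2-\theta-1}{24\theta}\,\partial_s\log|y^{(s)\prime}(0)| .
\]
Near $z_*$, use the coordinate $\zeta$ with $\xi=\log b+\zeta^2/2$, and let $y_*$ be the coefficient of $\zeta$ in $y^{(s)}$. By \eqref{eq:TR}, the polar part of $\omega^{(s)}_{1,1}$ is $-\dd\zeta/(8y_*\zeta^4)$ plus a multiple of $\dd\zeta/\zeta^2$. The function $\Phi$ has no linear term in $\zeta$, and its cubic term is $\partial_sy_*\,\zeta^3/3$. So this residue is $-\frac1{24}\partial_s\log|y_*|$. Integrating in $s$, with $y^{(0)\prime}(0)=-\theta$ and $y^{(0)\prime}(z_*)=-1/\theta$, gives \eqref{eq:F1}.
\end{proof}

\begin{remark}
Formula \eqref{eq:F1} can be checked when $V$ is a multiple of $x^\theta$. Then $y=-z$, and it gives
\[
F_1=-\frac{12\nu^2-\theta^2-1}{24\theta}\log\theta .
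\]
In this case $Z_N(V)$ is also a product of gamma functions. Write both products in terms of the Barnes double zeta function $\zeta_2(s,\cdot)$ with periods $1$ and $\theta$. The constant term in \eqref{eq:logZ} is then that of $\zeta_2'(0,a+1+\theta N)-\zeta_2'(0,a+1+N)$, namely $-\zeta_2(0,a+1)\log\theta$. The two results agree, since
\[
\zeta_2(0,a+1)=[t^0]\,\frac{e^{-\nu t}}{\varsigma(t)\varsigma(\theta t)}=\frac{12\nu^2-\theta^2-1}{24\theta}.
\]
\end{remark}

\section{Conclusion}

For every real $\theta>0$ and every regular potential, we have proved the complete $1/N$ expansion of the Muttalib-Borodin ensemble with a hard edge, for split analytic test functions, and we have computed its coefficients by the recursion \eqref{eq:TR}. No arithmetic property of $\theta$ plays a role. The single condition \eqref{eq:hard} takes the place of the finitely many local loop equations that one has at a ramification point of finite order.

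Several cases lie outside our assumptions. When the support has several components, the curve has positive genus and one expects oscillating terms. At the transition from a hard to a soft edge, $y'(0)$ vanishes and Lemma \ref{lem:inv} no longer applies. Also, the identity \eqref{eq:total} uses the fact that each Vandermonde factor appears to the first power, so other exponents need a different idea. Finally, it would be interesting to apply the method to the Hermite Muttalib-Borodin ensemble, which is related to the Hermitised products of \cite{DR} and whose singular point lies inside the support.

\end{document}
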